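# Optimal Sequential Detection of Interacting Faults When Only Alarms Are Exchanged

Claude

*Autonomous unpublished manuscript*

**Abstract**

When subsystems share a data stream, the stream changes as soon as any one of them fails. We study the problem of Rajagopal, Nguyen, Ergen and Varaiya, in which every subsystem must detect its own fault and communicates nothing except its alarm. For rare faults and vanishing false alarm probability, we determine the first-order optimal delay for every fault graph and every communication graph that contains it. The densities are arbitrary, subject to finite Kullback–Leibler divergences. One procedure is optimal for all subsystems and all moments of the delay. It draws conclusions from the silence of other subsystems by iterated elimination. The delay has a closed form when neighbors communicate on a graph without triangles. On every Gaussian network it lies within a sharp factor of four of the solution of an eikonal equation. When alarms are broadcast, the characterization extends to faults that overlap in time.

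## I. INTRODUCTION

A disagreement between two sensors shows that one of them has failed, but not which one. Rajagopal, Nguyen, Ergen and Varaiya [1] formulated this difficulty as a change point problem with interacting faults. They proposed a procedure for two subsystems and left general fault and communication graphs open. Here we find the best delay that their information pattern allows.

**Single faults.** Let $\alpha$ be the false alarm probability and $L=|\log\alpha|$. A change in one stream can be detected with delay asymptotic to $L/(q+d_0)$, and no faster [3]. Here $q$ is the Kullback–Leibler divergence of the change and $d_0$ is the tail exponent of the prior. For rare faults $d_0$ is negligible.

**Interacting faults.** In [1], each of two subsystems has a private stream, and a third stream changes at the earlier of the two fault times. Their procedure STIE uses this shared stream until one subsystem announces its alarm. Amini and Nguyen [2] later showed, for fixed geometric priors and bounded log-likelihood ratios, that shared streams do not reduce a subsystem's first-order delay even if all data are pooled. With fixed priors, all faults occur within a bounded time of each other while the delay diverges. The question therefore becomes substantive when faults are far apart compared with the delay, which is the usual operating condition.

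**Information in silence.** A subsystem can take the blame for a shared stream only if its neighbor's silence is convincing. How convincing it is depends on the neighbor's rule, which may in turn rely on the silence of others. The rules cannot be optimized one at a time, and a lower bound must cover reasoning of every depth.

### A. Our contributions

We associate with the network a deterministic quantity $R_i(W)$, the information rate of subsystem $i$ when $W$ is the set of subsystems that have not failed before it.

- Theorems 1 and 2 show that the optimal delay is $L/R_i(W)$. One procedure attains it for all $i$ and $W$, so to first order the subsystems do not compete for shared information. Theorem 3 treats overlapping faults when alarms are broadcast.
- Theorem 4 evaluates the rate on graphs without triangles.
- Theorems 5 and 6 bound the delay on every network by solutions of an eikonal equation. A simple rule attains the upper bound.

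For the system of [1] with Gaussian streams, private divergences $q_1\ge q_2$ and shared divergence $q_{12}$, the rates for the first subsystem to fail are

$$R_1=q_1,\qquad R_2=\frac{(q_1-z)(q_2+z)}{q_1},\qquad z=\min\Big\{q_{12},\frac{q_1-q_2}{2}\Big\}.\tag{1}$$

More generally, a subsystem gains from shared data only if it hears a subsystem with better private data. A network with equally informative private streams gains nothing. Section V shows directly that the gain asserted in [1] for symmetric systems comes at the cost of violating the false alarm constraint.

### B. Related work

The closest papers are [1] and [2]. The rules of [2] work on general graphs, but they exchange real-valued messages at every time step. Decentralized detection of one common change is treated in [6], [7], and multi-stream problems are surveyed in [8]. Nayyar and Teneketzis [9] study two sequential observers who see each other's decisions, and show that the classical two-threshold rules can be suboptimal. We know of no earlier determination of the optimal delay for rare interacting faults under the information pattern of [1], even for two subsystems.

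Several ingredients are borrowed. Inference from successive rounds of silence is the mechanism of the muddy children puzzle [10]; see also [11]. Related reasoning appears in the diagnosis of noiseless discrete event systems [12]. Testing an empirical law by its divergence from the null hypothesis is due to Hoeffding [13]. Our change of measure is standard [3], [5], and priors that vary with $\alpha$ appear in [4]. Equation (9) below is a variant of the graph $p$-eikonal equation with $p=1$, studied in [14].

### C. Paper organization

Section II states the problem. Section III characterizes the optimal delay, and Section IV makes it explicit. Section V gives examples and Section VI discusses the scope of the results. Proofs are in Section VII, with auxiliary lemmas in the Appendix.

## II. PROBLEM STATEMENT AND NOTATION

Let $V=\{1,\dots,N\}$ be the set of subsystems, and let $j$ fail at time $\lambda_j$. The *fault graph* is a collection $E$ of nonempty subsets of $V$ that contains all singletons. Each $e\in E$ carries a stream $X_n(e)$, observed by the members of $e$. Given the fault times, all samples are independent. The sample $X_n(e)$ has density $f_{e,0}$ if $n<\min_{j\in e}\lambda_j$, and density $f_{e,1}$ otherwise.

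We assume that the divergences between $f_{e,0}$ and $f_{e,1}$ are positive and finite in both directions. Put

$$q_e=D(f_{e,1}\|f_{e,0}),\qquad r_n(e)=\log\frac{f_{e,1}(X_n(e))}{f_{e,0}(X_n(e))}.$$

We abbreviate the subscripts $\{j\}$ and $\{i,j\}$ to $j$ and $ij$. The law given $\lambda=\kappa$ is $\mathbb P_\kappa$.

The *communication graph* specifies the set $H_j$ of subsystems whose alarms $j$ hears. As in [1], subsystems that share a stream hear each other:

$$j\in e\in E\ \Longrightarrow\ e\subseteq H_j.\tag{2}$$

Otherwise the graph is arbitrary and may be directed. *Broadcast* means that $H_j=V$ for all $j$.

**Definition 1** (Procedure). *A procedure is a set of alarm times $(\nu_j)_{j\in V}$. Whether $j$ alarms at time $n$ is determined by its own streams up to $n$, the times of the alarms raised in $H_j$ before $n$, and a common independent random seed.*

STIE has this form if its exchanged bit takes one time step to arrive. When a rule needs samples with index $n\le0$, it draws them from $f_{e,0}$ using the seed.

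The priors are geometric. We write $\lambda_j=\lceil MS_j\rceil$, where the $S_j$ are independent exponential variables with fixed rates. The network is fixed, $\alpha\to0$, and the time scale $M=M(\alpha)$ satisfies

$$M/L\to\infty,\qquad \log M=o(L).\tag{3}$$

Faults are thus typically well separated. Coincident faults still have probability much larger than $\alpha$, so a procedure must guard against them. Let $\mathcal W_i=\{j:S_j\ge S_i\}$. The law of this set does not depend on $\alpha$, and it gives positive probability to every $W\ni i$.

### A. Performance metrics

The false alarm probability and the $m$-th moment of the delay are

$$P_{fa}(\nu_j)=\mathbb P(\nu_j<\lambda_j),\qquad D_m(\nu_j)=\mathbb E[(\nu_j-\lambda_j)^m\mid\nu_j\ge\lambda_j].$$

**Definition 2** (Admissibility). *A procedure, indexed by $\alpha$, is admissible if, for every $j$, $P_{fa}(\nu_j)\le\alpha$ for all small $\alpha$ and $(\nu_j-\lambda_j)^+/M\to0$ in probability.*

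The second condition holds whenever all mean delays are $o(M)$.

## III. THE OPTIMAL DELAY

### A. Alibis and deadlocks

For $a\in[0,1]$ define

$$C_e(a)=-\log\int f_{e,0}^{1-a}f_{e,1}^{a},\qquad f_{e,a}=e^{C_e(a)}f_{e,0}^{1-a}f_{e,1}^{a},$$

$$c_{e,0}(a)=D(f_{e,a}\|f_{e,0}),\qquad c_{e,1}(a)=D(f_{e,a}\|f_{e,1}).$$

For a Gaussian mean shift, $C_e(a)=a(1-a)q_e$, $c_{e,0}(a)=a^2q_e$ and $c_{e,1}(a)=(1-a)^2q_e$.

We describe a window of data by how changed each stream looks at each moment. The window is rescaled to $[0,1)$, with $0$ the present and larger values further in the past. A *pattern* on a nonempty set $W\subseteq V$ is a family $y=(y_e)_{e\in E,\,e\subseteq W}$ of step functions from $[0,1)$ to $[0,1]$. The pair $(W,y)$ is a *scenario*.

A vector $v\in[0,1]^W$ lists the *ages* of the faults, with $v_j=0$ meaning that $j$ is working. Put $v_e=\max_{j\in e}v_j$. The *cost* of $y$ given $v$ is

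$$I(y\mid v)=\sum_{e\subseteq W}\left[\int_0^{v_e}c_{e,1}(y_e(s))\,ds+\int_{v_e}^1c_{e,0}(y_e(s))\,ds\right].\tag{4}$$

The *nominal pattern* $x^v$, given by $x^v_e=\mathbb I_{[0,v_e)}$, has cost zero. We write $x^i$ for the nominal pattern when $v_i=1$ and all other ages vanish.

**Definition 3** (Alibi). *Let $j\in W$. A scenario $(W',y')$ is an alibi of level $\ell$ for $j$ in $(W,y)$ if*

(i) $W'=W\cap H_j$;

(ii) $y'_e=y_e$ *whenever* $j\in e\subseteq W$;

(iii) $I(y'\mid v)\le\ell$ *for some $v\in[0,1]^{W'}$ with $v_j=0$.*

An alibi looks the same to $j$ and is plausible with $j$ working. Condition (i) reflects that the subsystems which $j$ cannot hear may have failed long ago. An alibi is credible only if nobody in it would have alarmed, so its members need alibis too.

**Definition 4** (Deadlock and rate). *A deadlock of level $\ell$ is a finite set $\mathcal D$ of scenarios such that, for every $(W,y)\in\mathcal D$ and $j\in W$, the set $\mathcal D$ contains an alibi of level $\ell$ for $j$ in $(W,y)$. For $i\in W$, the rate $R_i(W)$ is the infimum of the levels of deadlocks that contain $(W,x^i)$.*

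We have

$$q_i\le R_i(W)\le\sum_{e:\,i\in e\subseteq W}q_e.\tag{5}$$

The lower bound is the cost of the private stream in any alibi for $i$. For the upper bound, take the restrictions of $x^i$ to all nonempty subsets of $W$, with $v=0$.

### B. Delay lower bound

**Theorem 1** (Delay lower bound). *For every admissible procedure, every $i$ and every $\epsilon>0$,*

$$\mathbb P\left(\nu_i-\lambda_i\ge(1-\epsilon)\frac{L}{R_i(\mathcal W_i)}\right)\to1.$$

*Consequently $\liminf L^{-m}D_m(\nu_i)\ge\mathbb E[R_i(\mathcal W_i)^{-m}]$ for all $m\ge1$.*

The proof runs the procedure on all scenarios of a deadlock at once, with common noise. The earliest alarm among these runs would also be a false alarm in another run. This avoids an induction over time in which error probabilities would accumulate.

### C. An optimal procedure

Fix an integer $B$. A *grid pattern* is constant on each interval $[k/B,(k+1)/B)$ and takes values in $\{0,1/B,\dots,1\}$. Given a multiple $w$ of $B$, divide the $w$ samples ending at time $n$ into $B$ equal blocks, the most recent first. On each block of each stream, estimate $a\in[0,1]$ by maximum likelihood in the family $f_{e,a}$ and round to the nearest grid value. The result is the *empirical pattern* $\hat y^n$.

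Given a level $\ell$, let $\mathcal D_0$ be the set of all grid scenarios. Let $\mathcal D_d$ consist of those scenarios of $\mathcal D_{d-1}$ in which every member has an alibi of level $\ell$ in $\mathcal D_{d-1}$. The sequence becomes constant at some $d^*\ge1$, and $\mathcal D_{d^*}$ is a deadlock. These sets are computed in advance.

**The test $(\ell,w)$.** For every $n\ge1$ and $1\le d\le d^*$, subsystem $j$ alarms at time $n+d$ if there is a set $A$ with $j\in A\subseteq H_j$ such that

- no member of $A$ has alarmed before $n+d$, and
- $\mathcal D_{d-1}$ contains no alibi of level $\ell$ for $j$ in $(A,\hat y^n|_A)$.

The second condition involves only the streams of $j$. The *elimination procedure* runs one test for each pair $(i,W)$, with $\ell$ close to $R_i(W)$ and $w$ close to $L/\ell$. A subsystem alarms as soon as any test requires it. Section VII-C specifies the parameters.

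**Theorem 2** (Optimality). *The elimination procedure is admissible. For every $i$, $(\nu_i-\lambda_i)/L\to1/R_i(\mathcal W_i)$ in probability, and for every $m\ge1$,*

$$D_m(\nu_i)=L^m\,\mathbb E[R_i(\mathcal W_i)^{-m}]\,(1+o(1)).\tag{6}$$

The proof also shows that elimination on the grid computes $R_i(W)$ to any prescribed accuracy.

### D. Overlapping faults

Assume broadcast, as in the system of [1]. Fix $s\in[0,\infty]^V$ and consider the fault times $\kappa_j=n_0+1+\lfloor s_jL\rfloor$, where $0\le n_0=O(M)$. In the window $(n_0,n_0+tL]$ the ages are $v_j(t)=(1-s_j/t)^+$.

Let $\Phi_i(t)$ be the infimum of $t\ell$ over all levels $\ell$, sets $U\ni i$, and finite sets $\mathcal Y\ni x^{v(t)}$ of patterns on $V$ such that

- every $y\in\mathcal Y$ equals $x^{v(t)}$ on the streams $e\not\subseteq U$;
- for every $y\in\mathcal Y$ and $j\in U$, some $(V,y')$ with $y'\in\mathcal Y$ is an alibi of level $\ell$ for $j$ in $(V,y)$.

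**Theorem 3** (Overlapping faults). *The function $\Phi_i$ is nondecreasing.*

(a) *If $\Phi_i(t)<1$, every procedure with false alarm probabilities at most $\alpha$ satisfies $\mathbb P_\kappa(\nu_i\le n_0+tL)\to0$.*

(b) *There is one such procedure, independent of $s$ and $n_0$, for which $\mathbb P_\kappa(\nu_i\le n_0+t'L)\to1$ whenever $t'>t$ and $\Phi_i(t)>1$.*

The optimal alarm time is therefore the point at which $\Phi_i$ crosses $1$. This point is unique unless $\Phi_i$ equals $1$ on an interval. Multiplying $s$ and $t$ by a constant multiplies $\Phi_i$ by that constant, so the exception concerns at most countably many multiples of any $s$.

## IV. EXPLICIT DELAYS AND A SIMPLE RULE

### A. Graphs without triangles

**Theorem 4** (Closed form). *Suppose that every shared stream belongs to a pair, that every subsystem hears only its neighbors, and that $i$ lies in no triangle. Let $J$ be the set of neighbors of $i$ in $W$. Then*

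$$R_i(W)=\sup_{a\in(0,1]^J}\frac{q_i+\sum_{j\in J}\min\{q_{ij},\,C_j(a_j)/a_j\}}{1+\sum_{j\in J}(1-a_j)/a_j}.\tag{7}$$

This covers trees, square grids and the system of [1]. For Gaussian mean shifts, the substitution $z_j=(1-a_j)q_j$ gives

$$R_i(W)=\sup_{0\le z_j\le q_{ij},\ z_j<q_j}\ \frac{q_i+\sum_{j\in J}z_j}{1+\sum_{j\in J}z_j/(q_j-z_j)}.\tag{8}$$

With a single neighbor this is (1).

### B. General graphs

Given positive weights $\omega_e$, call a nonnegative array $(u_j(W))_{j\in W\subseteq V}$ a *subsolution* if, for all $j\in W$,

$$\sum_{e:\,j\in e\subseteq W}\omega_e\Big(u_j(W)-\max_{k\in e\setminus\{j\}}u_k(W\cap H_j)\Big)^+\le1.\tag{9}$$

An empty maximum is $0$. By Lemma 6 there is a largest subsolution $u^\omega$, and it satisfies (9) with equality. Under broadcast with pairwise streams, the equations for a fixed $W$ read

$$\omega_ju_j+\sum_k\omega_{jk}(u_j-u_k)^+=1.$$

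We use two sets of weights: the divergences $q_e$ and the Bhattacharyya distances $b_e=C_e(1/2)$.

**The lagged rule.** Choose $h>0$ and put $w_j(W)=\lceil h\,u^b_j(W)\rceil$. At time $n$, let $A$ be the set of members of $H_j$ that have not yet alarmed. Subsystem $j$ alarms if

$$G_n(j,A)=\sum_{e:\,j\in e\subseteq A}\ \sum_{n-w_j(A)<l\le n-g_e}r_l(e)>0,\qquad g_e=\max_{k\in e\setminus\{j\}}w_k(A).$$

A shared sample is thus used only after its other owners have had time to report a fault of their own.

**Theorem 5** (Performance of the lagged rule). *For any prior with finite means, the following holds with probability at least*

$$1-e^{-h+\sum_eb_e}\sum_j2^{|H_j|}\,(\mathbb E\lambda_j+h/b_j).$$

*There is no false alarm, and $\nu_j-\lambda_j<w_j(W)$ for every $j$ and every $W\ni j$ whose other members do not fail before $\lambda_j+w_j(W)$.*

**Theorem 6** (Eikonal bounds). *On every network,*

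$$u^q_i(W)\le\frac1{R_i(W)}\le u^b_i(W).$$

*For Gaussian mean shifts, $1/R_i(W)$ lies between $u_i^q(W)$ and $4u_i^q(W)$, and neither constant can be improved.*

**Corollary 1.** *On every network, $q_i\le R_i(W)\le\max\{q_j:j\in W\cap H_i\}$.*

Indeed, $u_j(W)=1/\max\{q_k:k\in W\cap H_j\}$ is a subsolution for the weights $q_e$, because all shared terms in (9) vanish.

## V. EXAMPLES

**Two identical subsystems.** By Corollary 1, both rates equal $q_1$, however informative the shared stream is. The same obstruction affects STIE under the fixed priors of [1].

Let both priors be geometric with tail exponent $d_0$. In STIE, subsystem 1 alarms at $\tau_1$ if $\tau_1\le\tau_2$, where $\tau_j$ is the posterior threshold rule that attributes the shared stream to $j$. Put $n=\lceil(1+\epsilon)L/(q_1+q_{12}+d_0)\rceil$. If both subsystems fail at time 1, symmetry and the law of large numbers give the event $\{\tau_1\le\min(\tau_2,n)\}$ probability at least $1/2-o(1)$.

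If instead $\lambda_2=1$ and $\lambda_1>n$, only the private stream of subsystem 1 has a different law. By inequality (12) of the Appendix, the same event then has probability at least $e^{-(q_1+\epsilon)n}/3$ for small $\alpha$. Multiplying by the prior probability and letting $\epsilon\to0$, we find that STIE has false alarm probability at least

$$\alpha^{\gamma+o(1)},\qquad\gamma=\frac{q_1+d_0}{q_1+q_{12}+d_0}<1.$$

Hence the $O(\alpha)$ bound claimed for symmetric systems in [1, Theorem 3(b), Remark 2 and Section V] does not hold.

**Posterior thresholds.** Take Gaussian streams with $q_1=q_{12}=1$ and $q_2=0.1$, and let subsystem 2 fail first. By (1), its optimal delay is about $3.31L$. Suppose that subsystem 1 thresholds the posterior probability computed from its private stream, which is first-order optimal for subsystem 1 itself.

Plant the pattern $y_1\equiv5/8$, $y_2=y_{12}\equiv1$ for $3.9L$ steps from time $\lambda_2$, as in Section VII-A. The log posterior odds of subsystem 1 start bounded above in probability and have drift $1/4$. With probability tending to one they stay below the threshold, so subsystem 2 sees what it sees in the true run. The cost given $v=(1,0)$ is $0.1+9/64<1/4$, so Lemma 4 forces a delay of at least $3.9L$. A rule that is optimal for one subsystem can therefore slow its neighbor at first order.

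**One reference sensor.** Take a tree of Gaussian streams in which the root has private divergence $q_*$ and every other subsystem has private divergence $\epsilon$. Let $\rho_i=1/q_*+\sum 1/q_e$, summed over the path from $i$ to the root.

Under broadcast, (9) gives $u^q_i(V)\le\rho_i$ by induction along the path. Also, $\rho/(1+\epsilon\max_j\rho_j)$ is a subsolution for $W=V$. Hence

$$\frac{\rho_i}{1+\epsilon\max_j\rho_j}\le\frac1{R_i(V)}\le4\rho_i.$$

For the first fault, the normalized delay stays bounded as $\epsilon\to0$ throughout the tree. In contrast, a subsystem other than the root that does not hear the root has rate exactly $\epsilon$, by Corollary 1.

## VI. DISCUSSION

To first order, exchanging alarms reduces the statistical problem to a deterministic one: a subsystem can alarm exactly when no finite family of mutually supporting explanations remains. Earlier alarms make silence more informative, which is why one procedure is optimal for everybody.

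The elimination procedure identifies the limit but is expensive, since the number of grid scenarios is exponential in $B|E|$. The lagged rule is the practical alternative, and it loses at most a factor of four on Gaussian networks.

Three cases are not covered: overlapping faults without broadcast, subsystems that share a stream without hearing each other, and faults so rare that $\log M$ is comparable with $L$.

## VII. PROOFS

### A. Planted runs

Fix $t>0$, an integer $n_0\ge0$, a scenario $(U,y)$, and fault times $\kappa_k\le n_0+1$ for $k\notin U$. The *planted run* feeds the procedure independent samples $X_n(e)\sim f_{e,a}$ up to time $n_1=n_0+\lfloor tL\rfloor$, where

$$a=\begin{cases}\mathbb I\{n\ge\min_{k\in e\setminus U}\kappa_k\},&e\not\subseteq U,\\ 0,&e\subseteq U,\ n\le n_0,\\ y_e\big(1-\frac{n-n_0}{tL}\big),&e\subseteq U,\ n_0<n\le n_1.\end{cases}$$

We couple finitely many planted runs as follows. Take independent variables $\xi_{e,n,a}\sim f_{e,a}$, and use $\xi_{e,n,a}$ in every run in which $X_n(e)$ has parameter $a$. All runs use the same seed.

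### B. Proof of Theorem 1

Fix $W\ni i$ and $0<t<1/R_i(W)$. Choose a deadlock $\mathcal D\ni(W,x^i)$ of level $\ell<1/t$. Put $n_0=\lambda_i-1$ and $n_1=n_0+\lfloor tL\rfloor$.

Up to a null set, $\{\mathcal W_i=W\}$ is the union, over rationals $0<s<s'$, of the events

$$F=\{\mathcal W_i=W,\ S_k<s\text{ for all }k\notin W,\ S_i>s'\}.$$

These countably many events do not depend on $\alpha$. It therefore suffices to show that $\mathbb P(\nu_i\le n_1\mid F)\to0$ for each of them. From now on we condition on $F$.

**The runs.** Fix $s=s_1<s_2<\dots<s_N<s'$. Let $T_{k,l}$, for $k\in V$ and $2\le l\le N$, be independent variables, uniform on $(s_{l-1},s_l)$.

A *chain* $c$ is a sequence $W=U_1\supsetneq\dots\supsetneq U_d\ne\emptyset$. Put $S^c_k=T_{k,l}$ if $k\in U_{l-1}\setminus U_l$, and $S^c_k=S_k$ for all other $k$. The subsystems removed along the chain thus fail in successive time slots, long before $n_0$.

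For each chain $c$ and each $y$ with $(U_d,y)\in\mathcal D$, let $(c,y)$ be the planted run with this scenario and with $\kappa_k=\lceil MS^c_k\rceil$ for $k\notin U_d$. Call the members of $U_d$ *active* in this run. The number of runs is finite and does not depend on $\alpha$. Define two events.

- $\mathcal E_1$: in every run $(c,y)$, every inactive subsystem alarms by time $Ms_d$, where $d$ is the length of $c$.
- $\mathcal E_2$: in every run $(c,y)$, an active $j$ does not alarm by time $n_1$ if $I(y\mid v)\le\ell$ for some $v$ with $v_j=0$.

Up to time $Ms_d<\lambda_i$, the run follows the model with $S^c$ in place of $S$. The law of $S^c$ given $F$ has a bounded density with respect to the prior law of $S$, and $S^c_k<s_d$ for inactive $k$. Admissibility gives $\mathbb P(S_k<s_d,\ \nu_k>Ms_d)\to0$ under the prior. Hence $\mathbb P(\mathcal E_1\mid F)\to1$.

Lemma 4, applied conditionally on $S$ and $T$, together with bounded convergence gives $\mathbb P(\mathcal E_2\mid F)\to1$.

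**Lemma 1** (Coupling). *On $\mathcal E_1\cap\mathcal E_2$, no active subsystem alarms by time $n_1$ in any run.*

*Proof:* Otherwise let $n\le n_1$ be the earliest time of such an alarm over all runs. Say it is raised by $j$ in the run $(c,y)$, where $c$ ends with $U=U_d$. Let $(U',y')\in\mathcal D$ be an alibi for $j$ in $(U,y)$. Let $c'=c$ if $U'=U$, and otherwise let $c'$ be $c$ followed by $U'$. We compare the information of $j$ in the runs $(c,y)$ and $(c',y')$.

By (2), no stream of $j$ meets $U\setminus U'=U\setminus H_j$. Together with Definition 3(ii), this shows that $j$ has the same samples in both runs.

The members of $H_j\cap U=U'$ are active in both runs. By the choice of $n$, they are silent before $n$ in both.

The members of $H_j\setminus U$ alarm by time $Ms_d$ in the run $(c,y)$, by $\mathcal E_1$. Up to that time the two runs have identical samples on all streams. These subsystems therefore alarm at the same times in both runs.

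It follows that $j$ also alarms at time $n$ in the run $(c',y')$. This contradicts $\mathcal E_2$ and Definition 3(iii). ∎

The run with the one-element chain and the pattern $x^i$ follows the true model up to $n_1$, unless another member of $W$ fails by then. That exception has vanishing probability, since $L/M\to0$. Thus $\mathbb P(\nu_i\le n_1\mid F)\to0$.

The moment bound follows from $D_m(\nu_i)\ge\mathbb E[((\nu_i-\lambda_i)^+)^m]$. ∎

### C. Proof of Theorem 2

Let $\eta_B\to0$ and $K_B$ be the constants of Lemma 5. Fix $B$ with $8\eta_B<\min_jq_j$. Define $R^B_i(W)\ge R_i(W)$ as in Definition 4, allowing only grid scenarios. It also satisfies (5).

The test for $(i,W)$ has level $\ell=R^B_i(W)-\eta_B$. Its window $w$ is the least multiple of $B$ that is at least $L/(\ell-2\eta_B)$.

**Lemma 2** (Silence). *For each test and $0\le d\le d^*$, if no member of a nonempty set $U$ has alarmed by time $n+d$, then $(U,\hat y^n|_U)\in\mathcal D_d$.*

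*Proof:* The case $d=0$ is trivial. For $d\ge1$, the scenario lies in $\mathcal D_{d-1}$ by induction. Let $j\in U$ and $A=U\cap H_j$. Since $j$ does not alarm at $n+d$, the set $\mathcal D_{d-1}$ contains an alibi for $j$ in $(A,\hat y^n|_A)$. By (2), this is also an alibi for $j$ in $(U,\hat y^n|_U)$. ∎

**False alarm.** Suppose that a test makes $j$ alarm at time $n+d<\lambda_j$ through the set $A$. By Lemma 2, the scenario $(A,\hat y^n|_A)$ lies in $\mathcal D_{d-1}$. It satisfies conditions (i) and (ii) for being its own alibi, so it must violate (iii).

The true ages $v^n$ have $v^n_j=0$, and all terms of (4) are nonnegative. Hence $I(\hat y^n\mid v^n)>\ell$. By Lemma 5, the test contributes at most

$$\sum_{n\ge1}\mathbb P(\lambda_j>n)\,K_Be^{-w(\ell-\eta_B)}\le\alpha\,K_Be^{-w\eta_B}\,\mathbb E\lambda_j$$

to $P_{fa}(\nu_j)$. This is $o(\alpha)$ by (3). The number of tests is fixed, so $P_{fa}(\nu_j)\le\alpha$ for small $\alpha$.

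**Delay.** On $\{\mathcal W_i=W\}$, consider the test for $(i,W)$ at $n=\lambda_i-1+w$. With probability tending to one, no other member of $W$ fails or alarms by time $n+d^*$, and $\hat y^n|_W=x^i$ by Lemma 5.

If $i$ were also silent through $n+d^*$, Lemma 2 would put $(W,x^i)$ in a grid deadlock of level $\ell<R^B_i(W)$. This is impossible. Therefore

$$\mathbb P\left(\nu_i-\lambda_i>\frac{L}{R^B_i(\mathcal W_i)-4\eta_B}\right)\to0.\tag{10}$$

**Moments.** The test for $(j,\{j\})$ has level $q_j-\eta_B$ and, for small $\alpha$, window $w\le2L/q_j$. Taking $A=\{j\}$ shows that $j$ alarms by time $n+1$ whenever $\hat y^n_j\equiv1$. On disjoint windows starting from $\lambda_j$ these events are independent, and each has probability at least $1/2$ for small $\alpha$. Thus

$$\mathbb P(\nu_j-\lambda_j>2kL/q_j)\le2^{-k},\qquad k\ge1.\tag{11}$$

In particular the procedure is admissible. Comparing (10) with Theorem 1 gives $R_i(W)\le R^B_i(W)\le R_i(W)+4\eta_B$.

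Finally, let $B=B(\alpha)\to\infty$ so slowly that the false alarm bound and (11) remain true and the probability in (10) is at most $1/B$. Then (10) and Theorem 1 give convergence in probability. The bound (11) gives uniform integrability of every power of $(\nu_i-\lambda_i)^+/L$, and (6) follows. ∎

### D. Proof of Theorem 3

Cut a family of patterns down to a subwindow and rescale it to $[0,1)$. This preserves equalities between components, nominal patterns and zero ages. It does not increase the product of cost and duration. Hence $\Phi_i$ is nondecreasing.

**(a)** Choose $U$, $\mathcal Y$ and $\ell$ with $t\ell<1$, and couple the planted runs of $(V,y)$ for $y\in\mathcal Y$. Suppose that $n\le n_1$ is the earliest time at which a member $j$ of $U$ alarms in any of them.

The subsystems outside $U$ have the same samples in all runs, and they hear nothing from $U$ before $n$. By induction on time, they behave identically in all runs before $n$. So $j$ also alarms at time $n$ in the run of its alibi. By Lemma 4 and the finiteness of $\mathcal Y$, this has vanishing probability. The run of $x^{v(t)}$ has law $\mathbb P_\kappa$, which proves (a).

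**(b)** Fix $\epsilon>0$ and $B\ge\epsilon^{-2}$ with $\eta_B\le\epsilon^2$. Let $\ell=\epsilon+2\epsilon^2$, and let $w$ be the least multiple of $B$ that is at least $L/\epsilon$. The *epochs* are the positive multiples of $w/B$. Each epoch is followed by $K_B$ rounds of $K_B$ time steps. For small $\alpha$ these end before the next epoch.

A subsystem that alarms in a round of epoch $n$ chooses the step within the round so as to encode its own components of $\hat y^n$.

At epoch $n$, let $U$ be the set of subsystems that have not alarmed. Form $\tilde y$ from $\hat y^n$ as follows: for each $e\not\subseteq U$, set to $1$ all blocks after the first epoch at which a member of $e$ alarmed. The earlier blocks of $e$ were encoded in that alarm, so everybody knows $\tilde y_e$.

Let $\mathcal Y_0$ be the set of grid patterns on $V$ that equal $\tilde y$ on the streams $e\not\subseteq U$. Let $\mathcal Y_d$ consist of the patterns in $\mathcal Y_{d-1}$ for which every $j\in U$ has an alibi of level $\ell$ in $\mathcal Y_{d-1}$. In round $d$, a member of $U$ alarms if $\mathcal Y_{d-1}$ contains no alibi for it in $(V,\tilde y)$. After a round that contains an alarm, the epoch is abandoned. As in Lemma 2, $d$ silent rounds imply $\tilde y\in\mathcal Y_d$.

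*False alarm.* Call an alarm of $j$ from epoch $n$ premature if $\lambda_j>n$. Every false alarm is premature. At the first epoch with a premature alarm, all blocks that were set to $1$ are post-change. The argument of Section VII-C then gives

$$I(\hat y^n\mid v^n)\ge I(\tilde y\mid v^n)>\ell.$$

By Lemma 5, this has probability at most $K_Be^{-(1+\epsilon)L}$ per epoch. The probability of any premature alarm is thus at most $K_Be^{-(1+\epsilon)L}\sum_j\mathbb E\lambda_j$.

For fixed $\epsilon$ and small $\alpha$, this bound is at most $\alpha$, and $(w/L)(\ell+\eta_B)\le1+4\epsilon$. Also, by Lemma 5, a given window contains a misread block with probability at most $\epsilon$. None of these properties involves $s$, $t$ or $n_0$. We let $\epsilon\to0$ with $\alpha$, slowly enough to retain them and to keep the rounds within their epochs.

*Delay.* Among the $N+1$ epochs that follow time $n_0+tL$, at least one contains no alarm. For small $\epsilon$, its rounds end before $n_0+t'L$ and its window contains $(n_0,n_0+tL]$. If $i$ is still silent, then $i\in U$, and $\tilde y$ belongs to the final set $\mathcal Y_{K_B}$, at which the elimination has stabilized.

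With $\mathbb P_\kappa$-probability $1-O(\alpha)-O(\epsilon)$, there has been no premature alarm and none of these $N+1$ windows has a misread block. Then $\tilde y$ differs from the nominal pattern on at most one block per stream.

In every pattern of $\mathcal Y_{K_B}$, replace each component $y_e$ that equals $\tilde y_e$ by the nominal component. This preserves equalities and raises costs by at most $\eta_B$. Cutting down to $(n_0,n_0+tL]$ yields

$$\Phi_i(t)\le(w/L)(\ell+\eta_B)\le1+4\epsilon.$$

This is false for small $\epsilon$. So $i$ has alarmed by time $n_0+t'L$ with probability tending to one. ∎

### E. Proof of Theorem 4

Let $R^*$ be the right side of (7), and put $W'=W\cap H_i=\{i\}\cup J$. The only streams inside $W'$ are $\{i\}$, $\{j\}$ and $\{i,j\}$ for $j\in J$. Moreover $W'\cap H_j=\{i,j\}$.

**Lower bound.** Take a deadlock of level $\ell$ that contains $(W,x^i)$. It contains an alibi $(W',y)$ for $i$, in which $y_i=y_{ij}\equiv1$. Hence, for some ages $v_j$,

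$$q_i+\sum_{j\in J}\Big[(1-v_j)q_{ij}+\int_0^{v_j}c_{j,1}(y_j)\Big]\le\ell.$$

Each $j\in J$ has an alibi in $(W',y)$, so $\int_0^1c_{j,0}(y_j)\le\ell$. For $a_j\in(0,1]$, Lemma 3 then gives

$$\int_0^{v_j}c_{j,1}(y_j)\ge\frac{v_jC_j(a_j)-(1-a_j)\ell}{a_j}.$$

The $j$-th bracket is therefore at least $\min\{q_{ij},C_j(a_j)/a_j\}-\ell(1-a_j)/a_j$. Rearranging shows that $\ell\ge R^*$.

**Upper bound.** Put $\ell=R^*>0$ and

$$\gamma_j=\sup_{0<a\le1}\Big[\min\{q_{ij},C_j(a)/a\}-\ell\,\frac{1-a}{a}\Big].$$

The definition of $R^*$ implies $q_i+\sum_j\gamma_j\le\ell$.

Let $\Gamma_j\subset\mathbb R^2$ be the convex hull of the point $(0,q_{ij})$ and the curve $\{(c_{j,0}(p),c_{j,1}(p)):0\le p\le1\}$. It is compact, and it contains a point whose first coordinate is below $\ell$. Lagrange duality and Lemma 3, with $\theta=(1-a)/a$, give

$$\min\{z_2:z\in\Gamma_j,\ z_1\le\ell\}=\sup_{\theta\ge0}\min_{z\in\Gamma_j}[z_2+\theta(z_1-\ell)]=\gamma_j.$$

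Write a minimizer as a finite convex combination, with weight $1-v_j$ on $(0,q_{ij})$. The remaining points and weights define a step function $y_j$ on $[0,v_j)$, which we extend by zero. Then

$$\int_0^1c_{j,0}(y_j)\le\ell,\qquad(1-v_j)q_{ij}+\int_0^{v_j}c_{j,1}(y_j)=\gamma_j.$$

Set $y_i=y_{ij}\equiv1$. Let $\mathcal D$ consist of the scenarios $(A,x^i|_A)$ for $\emptyset\ne A\subseteq W$, and $(A,y|_A)$ for $i\in A\subseteq W'$. Every member has an alibi in $\mathcal D$:

- For $i$, in either kind of scenario, use $y$ restricted to $A\cap H_i$, with the ages $v_j$. The cost is at most $q_i+\sum_j\gamma_j\le\ell$.
- For $j\ne i$ in $(A,x^i|_A)$, use $x^i$ restricted to $A\cap H_j$. The cost is zero.
- For $j\ne i$ in $(A,y|_A)$, use $y$ restricted to $\{i,j\}$, with age $1$ for $i$. The cost is $\int_0^1c_{j,0}(y_j)\le\ell$.

So $\mathcal D$ is a deadlock of level $R^*$. ∎

### F. Proof of Theorem 5

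Condition on the fault times, and put $h'=h-\sum_eb_e$. Let $j\in A\subseteq H_j$. Equality in (9) shows that the weights $b_e$ of the samples in $G_n(j,A)$ add up to

$$\sum_{e:\,j\in e\subseteq A}b_e\,(w_j(A)-g_e)^+\ge h'.$$

If all these samples are pre-change, then $\mathbb P(G_n>0)\le\mathbb Ee^{G_n/2}\le e^{-h'}$. If all are post-change, then $\mathbb P(G_n\le0)\le\mathbb Ee^{-G_n/2}\le e^{-h'}$.

By a union bound, with the probability stated in the theorem, neither error occurs for any $j$, any $A$ and any $n<\lambda_j+\lceil h/b_j\rceil$. Assume this from now on.

*Claim: if $j\in W$ and no member of $W\cap H_j$ alarms before $n=\lambda_j+w_j(W)-1$, then $j$ alarms at time $n$.* The set $A$ used by $j$ at time $n$ contains $W\cap H_j$. By Lemma 6, $w_j(A)\le w_j(W)\le\lceil h/b_j\rceil$. So all samples in $G_n(j,A)$ are post-change, and the statistic is positive.

Now suppose that $j$ alarms at a time $n<\lambda_j$, using the set $A$. The members of $A$ are silent before $n$. The claim therefore implies $\lambda_k+w_k(A)-1\ge n$ for every $k\in A$. Every sample in $G_n(j,A)$ is then pre-change, which is a contradiction. So there is no false alarm.

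Under the hypothesis on $W$, its other members are consequently silent before $\lambda_j+w_j(W)$. The claim gives the delay bound. ∎

### G. Proof of Theorem 6

**Upper bound.** Take $h=(1+\epsilon)L$. By Theorem 5 and (3), the lagged rule is admissible, and $\nu_i-\lambda_i<\lceil h\,u^b_i(\mathcal W_i)\rceil$ with probability tending to one. Theorem 1 gives $1/R_i(W)\le(1+\epsilon)u_i^b(W)$. Let $\epsilon\to0$.

**Lower bound.** Put $t=u^q_i(W)$ and $z_j(A)=\min\{1,u^q_j(A)/t\}$. Truncation does not increase positive differences, so $z$ satisfies (9) with weights $q_e$ and right side $1/t$.

Let $Z$ be the finite set consisting of $0$ and the values of $z$. Let $\mathcal D$ consist of all scenarios $(A,x^v)$ with $v\in Z^A$ and $v_k\le z_k(A)$ for all $k\in A$. It contains $(W,x^i)$.

Take $(A,x^v)\in\mathcal D$ and $j\in A$. Put $A'=A\cap H_j$ and

$$v'_k=\max\{v_k,\min(v_j,z_k(A'))\},\qquad k\in A'.$$

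By Lemma 6, $v_k\le z_k(A)\le z_k(A')$, so $(A',x^{v'})\in\mathcal D$. Since $v_k\le v'_k\le\max(v_k,v_j)$, we have $v'_e=v_e$ whenever $j\in e\subseteq A$.

Let $v''$ be $v'$ with its $j$-th entry set to zero. Then

$$I(x^{v'}\mid v'')=\sum_{e:\,j\in e\subseteq A}q_e\Big(v_j-\max_{k\in e\setminus\{j\}}v'_k\Big)^+\le\sum_{e:\,j\in e\subseteq A}q_e\Big(z_j(A)-\max_{k\in e\setminus\{j\}}z_k(A')\Big)^+\le\frac1t.$$

So $\mathcal D$ is a deadlock of level $1/t$, and $R_i(W)\le1/t$.

**Sharpness.** For Gaussian mean shifts $b_e=q_e/4$, so $u^b=4u^q$. A single subsystem attains the constant $1$.

For two subsystems, fix $q_1$ and let $q_2\to0$ and $q_{12}\to\infty$. Equation (9) gives $u^q_2(V)\le1/q_1+1/q_{12}$, while (1) gives $1/R_2\to4/q_1$. ∎

## APPENDIX

### A. Lemma 3

We drop the subscript $e$. Let $\mu(a)=\int f_a\log(f_1/f_0)$.

**Lemma 3.** *The functions $C$, $\mu$, $c_0$ and $c_1$ are continuous on $[0,1]$, and $\mu=-C'$ is strictly increasing. Moreover*

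$$c_0(a)=a\mu(a)+C(a),\qquad c_1(a)=(a-1)\mu(a)+C(a),$$

$$\min_{0\le p\le1}\,[a\,c_1(p)+(1-a)c_0(p)]=C(a).$$

*Proof:* The function $\log(f_1/f_0)$ is integrable under both densities, and $f_0^{1-a}f_1^a\le f_0+f_1$. Dominated convergence gives continuity and $\mu=-C'$. The function $-C$ is strictly convex, being the cumulant generating function of a nonconstant variable.

The formulas for $c_0$ and $c_1$ follow from the definition of $f_a$. Finally, $a\,c_1(p)+(1-a)c_0(p)=D(f_p\|f_a)+C(a)$. ∎

### B. Lemma 4

**Lemma 4.** *Let $P_{fa}(\nu_j)\le\alpha$. Let $Q$ be the law of a planted run with a fixed scenario $(U,y)$, fixed $t$, and deterministic $n_0=O(M)$ and $(\kappa_k)_{k\notin U}$. Suppose that $j\in U$ and that $tI(y\mid v)<1$ for some $v$ with $v_j=0$. Then $Q(\nu_j\le n_1)\to0$.*

*Proof:* Complete the vector $\kappa$ by $\kappa_k=n_0+1+\lfloor(1-v_k)tL\rfloor$ for $k\in U$. All entries are $O(M)$, so $\mathbb P(\lambda=\kappa)$ is at least a constant times $M^{-N}=e^{-o(L)}$. Since $\kappa_j>n_1$, the false alarm constraint gives $\mathbb P_\kappa(\nu_j\le n_1)\le e^{-L+o(L)}$.

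Up to time $n_1$, the laws $Q$ and $\mathbb P_\kappa$ differ only on the streams $e\subseteq U$ during the window. The window splits into boundedly many stretches on which each stream is i.i.d. under both laws. By the law of large numbers, $L^{-1}\log(dQ/d\mathbb P_\kappa)\to tI(y\mid v)$ in $Q$-probability.

For any event $\mathcal E$ determined by the run and any real $x$,

$$Q(\mathcal E)\le e^{x}\,\mathbb P_\kappa(\mathcal E)+Q\big(\log(dQ/d\mathbb P_\kappa)>x\big).\tag{12}$$

Take $\mathcal E=\{\nu_j\le n_1\}$ and $x=\gamma L$, where $tI(y\mid v)<\gamma<1$. ∎

### C. Lemma 5

Let $\bar c$ be the maximum of all the functions $c_{e,0}$ and $c_{e,1}$. Let $\delta_B$ be their largest oscillation over an interval of length $1/B$. Put $\eta_B=|E|(\delta_B+\bar c/B)$, which tends to zero by Lemma 3. Let $K_B=(B+1)^{B|E|}$, the number of grid patterns on $V$.

The true ages at time $n$ are $v^n_k=\min\{1,(n+1-\lambda_k)^+/w\}$. Call a block *misread* if it is entirely pre-change and its value is not $0$, or entirely post-change and its value is not $1$.

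**Lemma 5.** *For all fixed fault times $\kappa$ and all $n$, $w$ and $\ell$,*

$$\mathbb P_\kappa\big(I(\hat y^n\mid v^n)>\ell\big)\le K_Be^{-w(\ell-\eta_B)}.$$

*For fixed $B$, the probability that a given window contains a misread block tends to zero as $w\to\infty$, uniformly in $n$ and $\kappa$.*

*Proof:* Let $\bar r$ be the mean log-likelihood ratio in a block of $g=w/B$ samples. The unrounded estimate $\hat a$ maximizes $a\bar r+C(a)$.

For $a>0$, the event $\hat a\ge a$ implies $\bar r\ge\mu(a)$. By Chernoff's bound with parameter $a$, its probability on a pre-change block is at most $e^{-gc_0(a)}$. This bound is trivial for $a=0$. In the same way, $\hat a\le a$ has probability at most $e^{-gc_1(a)}$ on a post-change block.

The rounded value therefore equals a given $p$ with probability at most $e^{-g(c_0(p)-\delta_B)}$ on a pre-change block, and at most $e^{-g(c_1(p)-\delta_B)}$ on a post-change block. At most one block per stream is of neither kind, and it contributes at most $\bar c/B$ to the cost.

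By independence, every grid pattern $y$ satisfies

$$\mathbb P_\kappa(\hat y^n=y)\le e^{-w(I(y\mid v^n)-\eta_B)}.$$

Summing over $y$ gives the first assertion. The second follows from the law of large numbers, since $\bar r$ tends to $\mu(0)$ on a pre-change block and to $\mu(1)$ on a post-change block. ∎

### D. Lemma 6

**Lemma 6.** *There is a largest subsolution $u$, and it satisfies (9) with equality. For $j\in W'\subseteq W$,*

$$u_j(W\cap H_j)=u_j(W)\le u_j(W')\le1/\omega_j.$$

*Proof:* The private term bounds every subsolution by $1/\omega_j$. The left side of (9) is continuous, strictly increasing in $u_j(W)$, and nonincreasing in all other entries. Hence the pointwise supremum $u$ of all subsolutions is a subsolution. If one of its inequalities were strict, the corresponding entry could be raised.

By (2), the entries $u_j(W)$ and $u_j(W\cap H_j)$ solve the same equation, so they are equal.

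Finally, put $\tilde u_j(W')=\max_{W\supseteq W'}u_j(W)$, and let $W$ attain this maximum. Each term of (9) for $\tilde u$ at $(j,W')$ is at most the corresponding term for $u$ at $(j,W)$. So $\tilde u$ is a subsolution, and $\tilde u\le u$. ∎
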